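# Five Rounds of Adaptivity for Optimal Classification with Noisy Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantum kernel methods, one evaluation of the kernel, called a shot, returns a single random bit. Recent methods choose shots adaptively, but it has not been known how much adaptivity can save, or how many rounds it takes. We study these questions for classification with margin $\gamma$ and error $\varepsilon$. Up to logarithmic factors, a non-adaptive learner needs $\gamma^{-6}\varepsilon^{-2}$ shots and an adaptive learner needs $\gamma^{-6}\varepsilon^{-1}$, and both bounds are attained. We propose a polynomial-time learner that reaches the adaptive optimum in five rounds. For a fixed margin and $\varepsilon^{-o(1)}$ shots per prediction, five rounds are also necessary: the optimal exponent of $1/\varepsilon$ is $2$ for two rounds, $3/2$ for three, and between $7/6$ and $4/3$ for four. Our learner outputs a vote of three kernel expansions. For learners that output a single expansion, such as support vector machines, the number of rounds needed to remove the quadratic dependence on $1/\varepsilon$ is of order $\gamma^{-2/3}$, up to a logarithm.

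**Keywords:** noisy kernel evaluations, quantum kernels, rounds of adaptivity, large margin, query complexity

**2020 Mathematics Subject Classification:** 68Q32, 68Q17, 68Q12

## 1 Introduction

Kernel methods access their inputs through pairwise similarities, and in several applications these can only be estimated. The leading example is a quantum kernel [15], where each run of a circuit returns one bit whose mean is the kernel value. The cost of learning is then the number of runs, or shots.

The standard practice is to spend the same number of shots on every entry of the Gram matrix. For a fixed classification problem with $n$ training examples, a recent end-to-end guarantee uses $O(n^4\log n)$ shots for training and $O(n\log n)$ per prediction [2]. Several methods instead use early measurements to direct later ones [9, 19, 24]. Each round of adaptation requires a new submission to the device, so rounds are a second cost.

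This study examines the trade-off between shots and rounds. To our knowledge, it was open whether adaptivity changes the order of the number of shots needed to classify well. We show that it does, that five rounds give the full gain, and that four do not. For a fixed margin, our learner uses $O(n\log n)$ shots for training and $O(\log n)$ per prediction.

### 1.1 Problem setup

Let $K:\mathcal X\times\mathcal X\to[0,1]$ be a positive semi-definite kernel with reproducing kernel Hilbert space $\mathcal H$, and let $D$ be a distribution on $\mathcal X\times\{\pm1\}$. The instance $(K,D)$ has *margin* $\gamma$ if some $f_*\in\mathcal H$ satisfies
$$\|f_*\|\le 1/\gamma,\qquad yf_*(x)\ge1\quad D\text{-almost surely}.\tag{1.1}$$

A learner knows $\gamma$ and $\varepsilon$ and chooses any sample size $n$. Examples $(x_i,y_i)$, $0\le i\le n$, are drawn independently from $D$, and example $0$ is the test example. The learner sees $y_1,\dots,y_n$ and accesses the inputs only through shots. A *shot* on $\{i,j\}$ returns a fresh Bernoulli variable with mean $K(x_i,x_j)$. The budget $(r,B,S)$ is used as follows.

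- **Training.** In each of $r$ rounds, the learner submits a list of shots on training pairs and then receives their outcomes. It uses at most $B$ shots in total.
- **Prediction.** It takes at most $S$ adaptively chosen shots on pairs $\{0,i\}$ and outputs $\hat y$. Its error is $\mathbb P(\hat y\ne y_0)$.

A *proper* learner instead outputs the coefficients of $h=b+\sum_i a_iK(x_i,\cdot)$ after training. Its error is $\mathbb P(y_0h(x_0)\le0)$.

A learner *succeeds* if its error is at most $\varepsilon$ on every instance with margin $\gamma$. Learners may be randomized. Without loss of generality, they respect their budgets and produce an output on every sequence of answers.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. We assume $\gamma,\varepsilon\le c$ and write $L=\log(1/(\gamma\varepsilon))$.

### 1.2 Proposed: a five-round allocation of shots

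We propose to alternate two operations. A *fit* measures the Gram matrix of a small working set and computes a classifier. Its coefficients are forced to be spread out, which keeps them from amplifying the shot noise. A *scan* evaluates that classifier on the whole sample and adds the poorly classified examples to the working set. The learner runs
$$\text{fit},\quad\text{scan},\quad\text{fit},\quad\text{scan},\quad\text{fit},$$
and predicts by the majority of the three classifiers. Merging a scan into the preceding fit saves a round at a higher cost in shots. Table 1 gives the resulting bounds.

**Table 1.** Training shots for error $\varepsilon$. The upper bounds omit a factor $O(L^2)$ and use $S=O(\gamma^{-4}\log(1/\varepsilon))$, which is optimal. The lower bounds omit constants.

| Rounds | Upper bound (Theorem 4.5) | Lower bound (Theorems 3.1–3.2) |
|---|---|---|
| $1$ | $\gamma^{-6}\varepsilon^{-2}$ | $\gamma^{-6}\varepsilon^{-2}$ |
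| $2$ | $\gamma^{-6}\varepsilon^{-2}$ | $(S\varepsilon)^{-2}$ |
| $3$ | $\gamma^{-6}\varepsilon^{-3/2}$ | $(S\varepsilon)^{-3/2}$ |
| $4$ | $\gamma^{-6}\varepsilon^{-4/3}$ | $(S\varepsilon)^{-7/6}$ |
| $5$ or more | $\gamma^{-6}\varepsilon^{-1}$ | $\gamma^{-6}\varepsilon^{-1}$ |

The vote cannot be replaced by a single expansion. A proper learner with $r\le c\min\{\gamma^{-2/3},\varepsilon^{-1}\}$ rounds needs $c/(r\varepsilon^2)$ shots, while $O(\gamma^{-2/3}L)$ rounds allow a cost nearly linear in $1/\varepsilon$ (Theorems 5.1 and 5.3). The lower bounds for two to four rounds, and for proper learners, hold even when kernel values are exact.

Sect. 2 gives examples and two basic tools. Sect. 3 proves the lower bounds, and Sect. 4 analyzes the proposed learner. Sect. 5 treats proper learners and states the limitations of our results. Sect. 6 concludes.

### 1.3 Related work

**Shot complexity of kernel classifiers.** Liu, Arunachalam and Temme [18] prove generalization with $O(n^4)$ shots per Gram entry. Gentinetta et al. [11] approximate the decision function of a support vector machine (SVM) within $\delta$ using $O(n^{4.67}/\delta^2)$ shots. They also analyze Pegasos under an empirically motivated assumption. Shastry et al. [22] study margin-based classifiers that tolerate shot noise. The guarantee closest to ours is that of Anai et al. [2], quoted above. Gil-Fuster et al. [13] study the cost of evaluating a given expansion, including the sampling estimator that we use for prediction.

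**Adaptive allocation.** Miroszewski [19] and Xu et al. [24] direct shots toward the entries that affect the trained model. The latter compare first-order variances with those of uniform allocation. Do and Nguyen [9] give perturbation bounds for adaptive Cholesky factorization. We are not aware of earlier lower bounds for classification that apply to every allocation with a given number of rounds.

**Kernel queries.** Lower bounds for convex objectives with exact kernel values appear in [6, 10]. Randomly quantized or estimated kernels are used in [1, 8]. The scale $\gamma^2$ at which kernel values matter is familiar from learning with similarity functions [3].

**Techniques.** Our fit is a $\nu$-SVM [21] solved by Gilbert's method [12]. The vote follows Schapire's majority of three [20] (see also [23]), and the working set grows as in Clarkson's algorithm [7]. The exponent $2/3$ is known from ball-oracle acceleration and from chain lower bounds for maximal losses and matrix games [4, 5, 17]. Sect. 5 adapts those ideas to rounds of kernel queries.

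## 2 Learning from noisy kernel evaluations

### 2.1 Examples

**Example 2.1 (Fidelity kernels).** For unit vectors $\psi(x)$, let $K(x,x')=|\langle\psi(x),\psi(x')\rangle|^2$. Prepare $\psi(x)$, undo the preparation of $\psi(x')$, and test for the initial state. This is one shot [15].

**Example 2.2 (Collision kernels).** Let $K(x,x')$ be the probability that a random hash function takes the same value at $x$ and $x'$. Drawing a fresh hash function and comparing the two values is one shot.

### 2.2 A reduction for lower bounds

The next lemma shows that our lower bounds hold already for Example 2.1. It also removes diagonal shots from consideration.

**Lemma 2.3 (Reduction).** Suppose a learner with budget $(r,B,S)$ has error at most $\varepsilon$ on all fidelity instances with margin $\gamma$. Then a learner with budget $(r,2B,2S)$, which never queries a pair $\{i,i\}$, has error at most $3\varepsilon$ on all instances with finite $\mathcal X$ and margin $\sqrt2\gamma$. The reduction preserves properness. It also holds when queries return exact values.

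*Proof.* Let $\Phi$ be a real feature map of $K$. Give each example an independent uniform sign $\omega$, an independent uniform tag $v\in\{1,\dots,2(n+1)^2\}$, and the new label $\omega y$. Define the unit vector
$$\psi(x,\omega,v)=2^{-1/2}\big(1,\ \omega\Phi(x),\ \sqrt{1-K(x,x)}\,e_v\big).$$
Its fidelity kernel is $K'=\frac14(1+\omega\omega'K+K_0)^2$, where $K_0$ is positive semi-definite and vanishes on distinct tags. By the Schur product theorem, $K'-\frac12\omega\omega'K$ is positive semi-definite. Hence $\omega f_*(x)$ has $K'$-norm at most $\sqrt2\|f_*\|$, and the new instance has margin $\gamma$.

All tags are distinct with probability at least $3/4$. Conditional on this event, the given learner has error at most $3\varepsilon/2$. We simulate this conditional run, drawing the signs ourselves. A diagonal shot returns $1$. For any other shot, take two shots $Z,Z'$ of $K$ and return a bit with mean $\frac14(1+\omega\omega'Z)(1+\omega\omega'Z')$. Exact values are converted directly. Finally, multiply the prediction by $\omega_0$.

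A proper learner returns, at a fresh tag, $h(x,\omega)=b+\frac14\sum_i a_i(1+\omega\omega_iK(x_i,x))^2$. In this case we output
$$h(x,1)-h(x,-1)=\sum_i a_i\omega_iK(x_i,x).$$
If this function errs at $(x,y)$, then $h$ errs for at least one value of $\omega$. So the error at most doubles. ∎

In every lower-bound proof, we therefore consider a learner that succeeds on all finite instances and queries only distinct pairs. This changes only the constants.

### 2.3 A sampling lemma

The following form of the standard margin bound controls both the scans and the final error. Its proof is in Appendix A.1.

**Lemma 2.4 (Sampling).** Let $n\ge2$, $A\ge1$, $\theta\in\mathbb R$ and $k\ge CA^2\log n$. Fix $n'\le2n$ labeled points, and let $J$ be a uniformly random subset of a given size. With probability at least $1-1/n$, the following holds for every pointwise median $g$ of three functions of norm at most $A$:
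$$\#\{i\in J:y_ig(x_i)<\theta\}\le4k\quad\Longrightarrow\quad\#\{i\le n':y_ig(x_i)<\theta-\tfrac18\}\le\frac{8kn'}{|J|}.$$

## 3 Lower bounds and the cost of few rounds

### 3.1 The cost of shot noise

The first construction has about $\gamma^{-2}$ cells. In each cell the learner must locate rare examples, and inspecting one example takes about $\gamma^{-4}$ shots.

**Theorem 3.1 (Adaptive and non-adaptive lower bounds).** Every successful learner satisfies the following.

- (a) $B\ge c\gamma^{-6}\varepsilon^{-1}$, for any number of rounds.
- (b) $B\ge c\gamma^{-6}\varepsilon^{-2}$ if $r=1$.
- (c) $S\ge c\gamma^{-4}\log(1/\varepsilon)$.

Parts (a) and (b) hold even if all values $K(x_0,x_i)$ are revealed exactly at prediction time.

*Proof.* Let $\lambda=12\gamma^2\le1/8$ and $d=\lfloor1/\lambda\rfloor$. The *hard* points are the pairs $(j,\xi)\in[d]\times\{-1,0,1\}$, and $j$ is their *cell*. On these points set
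$$K\big((j,\xi),(j',\xi')\big)=\tfrac14+\tfrac14\mathbf 1_{j=j'}+\lambda\xi\xi'\in[\tfrac18,\tfrac58].$$
There are also two *easy* points, one for each label. Their features are orthonormal and orthogonal to those of the hard points.

Fix $w,p\in(0,1]$ with $wp=12\varepsilon$, and draw $\sigma$ uniformly from $\{-1,0,1\}^d$. Given $\sigma$, an example has a uniform label $y$. With probability $1-w$ it is the easy point for $y$. Otherwise it is hard, with a uniform cell $j$. If $y=\sigma_j$, set $\xi=0$ with probability $p$. In all other cases set $\xi=y$.

Take $f_*(j,\xi)=2\xi+\sigma_j$, and $f_*=y$ on the easy points. Then $yf_*\ge1$ and $\|f_*\|^2\le4/\lambda+4d+2\le\gamma^{-2}$, so (1.1) holds.

Let $\mathcal T$ record the learner's randomness, the training labels, which training points are hard, their cells, and the training outcomes. Let $P_j^s$ be its law given $\sigma_j=s$. For $s=\pm1$, the test point is $(j,0)$ with probability $wp/(2d)$, and it then has label $s$. Its exact kernel row is a function of $\mathcal T$ and $j$. Hence the error averaged over $\sigma$ is at least
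$$\frac{wp}{6d}\sum_{j=1}^d\big(1-\mathrm{TV}(P_j^{+1},P_j^{-1})\big).\tag{3.1}$$

Let $N_j$ count the training shots that join two hard points, at least one of them in cell $j$. Let $Z$ be the set of training points in cell $j$ with $\xi=0$. Condition on the learner's randomness, the labels, the hard indicators, the cells, and the values of $\xi$ outside cell $j$. The law of these variables does not depend on $\sigma_j$. Write $P_Z$ for the conditional law of the outcomes given $Z$.

If $\sigma_j=0$, then $Z=\emptyset$. Otherwise each point of the cell belongs to $Z$ with probability at most $p$. Changing $\emptyset$ to $Z$ affects only shots between hard points that touch $Z$. It changes their means by at most $\lambda$, so each has Kullback–Leibler divergence at most $10\lambda^2$. Convexity and the chain rule give
$$\mathrm{KL}(P_j^0\|P_j^{\pm1})\le\mathbb E\,\mathbb E_Z\,\mathrm{KL}(P_\emptyset\|P_Z)\le20p\lambda^2\,\mathbb E[N_j\mid\sigma_j=0]\le60p\lambda^2\,\mathbb EN_j.$$
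The middle inequality uses that the shots are counted under $P_\emptyset$, which does not depend on $Z$.

Let $B_h$ be the expected number of shots joining two hard points, so that $\sum_j\mathbb EN_j\le2B_h$. By Pinsker's and Jensen's inequalities, (3.1) is at least
$$2\varepsilon\Big(1-\sqrt{240p\lambda^2B_h/d}\Big).$$
Success therefore requires $B_h\ge d/(960p\lambda^2)\ge c\gamma^{-6}/p$.

For (a), take $w=1$ and $p=12\varepsilon$. For (b), take $p=1$ and $w=12\varepsilon$. In one round the shots are chosen independently of which points are hard, so $B_h\le w^2B$.

For (c), let $x=y$ be uniform and $K(x,x')=\frac12+\gamma^2xx'$. Given the training data, each prediction shot contributes at most $17\gamma^4$ to the divergence between $y_0=1$ and $y_0=-1$. The Bretagnolle–Huber inequality bounds the error below by $\frac14e^{-17\gamma^4S}$. ∎

### 3.2 The cost of fewer than five rounds

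The next construction has two rare types of points with opposite labels. To tell them apart, the learner needs a training point of the negative type. It can find one by first isolating the positive type, then finding its neighbors, and then comparing those neighbors with each other.

**Theorem 3.2 (Two to four rounds).** Let $(\ell_2,\ell_3,\ell_4)=(2,\frac32,\frac76)$. If $r\in\{2,3,4\}$ and $1\le S\le c/\varepsilon$, every successful learner has
$$B\ge c\,(S\varepsilon)^{-\ell_r}.$$
This holds even if every query returns the exact kernel value.

*Proof.* Points are subsets of $\{0,\dots,r-1,\circ,\bullet\}$ with at most two elements, and $K(x,x')=(1+|x\cap x'|)/3$. Put $u=16S\varepsilon\le1$ and $\theta=1/(4S)$, and let
$$(q_0,\dots,q_{r-1})=\begin{cases}(1,u),&r=2,\\(1,u^{1/2},u),&r=3,\\(1,u^{1/3},u^{5/6},u),&r=4.\end{cases}$$
Labels are uniform, and the inputs are generated as follows.

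- A positive example has a *depth* $l\in\{0,\dots,r-1\}$ with $\mathbb P(l\ge t)=q_t$. Its input is $\{l\}$.
- A negative example is *special* with probability $u$ and, independently, *marked* with probability $\theta$. If it is not special, its input is $\emptyset$. If it is special, its input is $\{r-1,\bullet\}$ when marked and $\{r-1,\circ\}$ otherwise.

The function $-1+2|x\cap\{0,\dots,r-1\}|-2|x\cap\{\circ,\bullet\}|$ equals the label and has squared norm at most $75$. So the instance has margin $\gamma$.

Let $x^+=\{r-1\}$ and $x^-=\{r-1,\bullet\}$. They have opposite labels, and each has probability at least $u\theta/2=2\varepsilon$. Their kernel rows differ only at marked training points.

Define a *hybrid run* on the same sample and with the same randomness of the learner.

- In round $t<r$, answer as if every depth $l$ were $\min\{l,t\}$ and every negative input were $\emptyset$.
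- In round $r$, answer as if there were no marks.
- At prediction time, answer with the true row of $x^+$.

Call a training query *spoiled* if its hybrid answer differs from the true one.

The queries of round $t$ depend only on the learner's randomness, the labels, and the depths truncated at $t-1$. Condition on these. The examples remain independent, and a positive example has depth at least $l\ge t$ with probability at most $q_l/q_{t-1}$. There are three cases.

1. A positive–positive query can be spoiled only if $t\le r-2$, both depths are at least $t$, and one is at least $t+1$. This has probability at most $2q_tq_{t+1}/q_{t-1}^2$.
2. A positive–negative query can be spoiled only if $t\le r-1$, the positive point has depth $r-1$, and the negative point is special. This has probability at most $u^2/q_{r-2}$.
3. A negative–negative query can be spoiled only if both points are special. This has probability $u^2$.

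For our choice of $q$, each bound is at most $2u^{\ell_r}$. For example, when $r=4$,
$$q_1q_2=q_2q_3/q_1^2=u^2/q_2=u^{7/6}.$$
Thus some query is spoiled with probability at most $2Bu^{\ell_r}$.

The whole hybrid run is independent of the marks. Its prediction queries therefore touch a marked point with probability at most $S\theta=1/4$.

If neither event occurs, the true runs with test points $x^+$ and $x^-$ both coincide with the hybrid run, and one of them is wrong. The error is therefore at least $2\varepsilon(\frac34-2Bu^{\ell_r})$. Success requires $B\ge u^{-\ell_r}/8$. ∎

## 4 Data-adaptive allocation of shots

We now construct the learners in Table 1. Let $N$ be the smallest sixth power of an integer with $N\ge48/\varepsilon$, and set
$$k=\lceil C_0\gamma^{-2}L\rceil,\qquad n=Nk,\qquad R=\lceil\gamma^{-2}\rceil,\qquad\tau=\gamma^2/32.$$
Since $\log n=O(L+\log C_0)$, we can fix $C_0$ so that Lemma 2.4 applies with $A=2/\gamma$ and $\tau^2kR\ge6\log n$.

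### 4.1 Fitting and scanning

Write $Q_{ij}=y_iy_jK(x_i,x_j)$. For $I\subseteq[n]$ with $|I|\ge k$, let $\Delta_I$ be the set of probability vectors supported on $I$ with entries at most $1/k$. Its vertices are the uniform distributions on $k$-subsets of $I$.

For $I\subseteq I'$, to *measure* $I'\times I$ is to take $R$ fresh shots on each pair $\{i,j\}$ with $i\in I'$ and $j\in I$. Let $\widehat Q_{ij}$ be their average multiplied by $y_iy_j$.

**Lemma 4.1 (Accuracy on spread coefficients).** With probability at least $1-1/n$,
$$|\beta^\top(\widehat Q-Q)\alpha|\le\tau\qquad\text{for all }\alpha\in\Delta_I,\ \beta\in\Delta_{I'}.\tag{4.1}$$

*Proof.* By bilinearity it suffices to consider the at most $n^{2k}$ pairs of vertices. For each pair, the error is a weighted sum of independent centered shots. The absolute weights sum to one, and each is at most $2/(k^2R)$. Hoeffding's inequality and a union bound give a failure probability of at most $2n^{2k}e^{-\tau^2k^2R}\le1/n$. ∎

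The *fit* on $I$ starts from any $\alpha\in\Delta_I$ and repeats the following step. Choose $\beta\in\Delta_I$ minimizing $\beta^\top\widehat Q\alpha$. If $(\alpha-\beta)^\top\widehat Q\alpha\le\gamma^2/4$, stop. Otherwise replace $\alpha$ by $\alpha+\tau(\beta-\alpha)$. The output is
$$g=\frac1{\hat\rho}\sum_{j\in I}\alpha_jy_jK(x_j,\cdot),\qquad\hat\rho=\alpha^\top\widehat Q\alpha.$$

**Lemma 4.2 (Fit).** Under (4.1), the fit makes at most $128\gamma^{-4}$ updates. Its output satisfies $\hat\rho\ge31\tau$ and $\|g\|\le2/\gamma$. Fewer than $k$ indices $i\in I$ have $y_ig(x_i)<1/2$.

*Proof.* Each update changes $\rho=\alpha^\top Q\alpha\in[0,1]$ by at most
$$-2\tau(\gamma^2/4-2\tau)+4\tau^2=-\gamma^4/128.$$
This bounds the number of updates.

The function $f=\sum_j\alpha_jy_jK(x_j,\cdot)$ satisfies $\langle f,f_*\rangle\ge1$, so $\rho=\|f\|^2\ge\gamma^2$. Hence $\hat\rho\ge\rho-\tau\ge\frac{31}{32}\rho\ge31\tau$, and $\|g\|=\sqrt\rho/\hat\rho\le2/\gamma$.

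At termination, every $\beta\in\Delta_I$ satisfies $\beta^\top Q\alpha\ge\hat\rho-9\tau\ge\hat\rho/2$. Thus $y_ig(x_i)=(Q\alpha)_i/\hat\rho$ has average at least $1/2$ over every $k$-subset of $I$. ∎

A *scan* computes an estimate $s_i$ of $(Q\alpha)_i$ for every $i\in[n]$ and returns
$$E=\{i:s_i/\hat\rho<5/16\}.$$
It has two versions.

- A *separate scan* takes a new round. For each $i$, it averages $kR$ independent copies of $y_iy_jZ$, where $j\sim\alpha$ and $Z$ is a shot on $\{i,j\}$.
- A *merged scan* takes no new round. We measure $[n]\times I$ before the fit and set $s=\widehat Q\alpha$.

**Lemma 4.3 (Scan).** Assume (4.1). With probability at least $1-1/n$, fewer than $k$ indices outside $E$ have $y_ig(x_i)<1/4$, and fewer than $k$ indices in $E$ have $y_ig(x_i)\ge3/8$.

*Proof.* Since $\hat\rho/16>\tau$, an index of the first kind has $s_i-(Q\alpha)_i>\tau$. An index of the second kind has $s_i-(Q\alpha)_i<-\tau$. In a separate scan, Hoeffding's inequality shows that no such index exists, except with probability $2ne^{-kR\tau^2/2}\le1/n$. In a merged scan, the uniform distribution on $k$ indices of the same kind would violate (4.1). ∎

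### 4.2 The learner and its error

**Definition 4.4 (Three-fit learner).** Draw a uniformly random set $I_1\subseteq[n]$ of size $mk$, where $m\le N$ is a parameter.

1. Fit $g_1$ on $I_1$, and scan to obtain $E_1$.
2. Fit $g_2$ on $I_2=I_1\cup E_1$, and scan to obtain $E_2$.
3. Fit $g_3$ on $I_3=I_2\cup E_2$.

Before each fit, measure $I_t\times I_t$, or $[n]\times I_t$ if its scan is merged. To predict, estimate each $g_t(x_0)$ by sampling from its coefficients as in a separate scan, and output the sign of the median. The learner aborts if a fit exceeds the update bound, if $\hat\rho<31\tau$, or if some $|E_t|>9kN/m$.

**Theorem 4.5 (Upper bounds).** Let $(a_1,\dots,a_5)=(2,2,\frac32,\frac43,1)$. For each $r\le5$, there is a successful polynomial-time learner with at most $r$ rounds and
$$B\le C\gamma^{-6}\varepsilon^{-a_r}L^2,\qquad S\le C\gamma^{-4}\log(1/\varepsilon).$$

*Proof.* Consider the events of Lemmas 4.1 and 4.3 for all fits and scans. Add the event of Lemma 2.4 for $J=I_1$ and $\theta=1/2$. Together they hold with probability at least $1-7/n$. We work on their intersection.

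*Size of the working sets.* Every $I_t$ contains $I_1$. By Lemma 4.2, fewer than $k$ points of $I_1$ have $y_ig_t(x_i)<1/2$. By Lemma 2.4, at most $8kN/m$ sample points have $y_ig_t(x_i)<3/8$. Lemma 4.3 then gives $|E_t|\le9kN/m$, so the learner does not abort.

*Training error.* Let $g$ be the pointwise median of $g_1,g_2,g_3$. If $y_ig(x_i)<1/4$, there are $t<t'$ such that both $y_ig_t(x_i)$ and $y_ig_{t'}(x_i)$ are below $1/4$. One possibility is $i\notin E_t$, which accounts for fewer than $k$ indices for each $t\in\{1,2\}$. The other is $i\in E_t\subseteq I_{t'}$, which accounts for fewer than $k$ indices for each $t'\in\{2,3\}$. Therefore
$$\#\{i\le n:y_ig(x_i)<1/4\}\le4k.\tag{4.2}$$

*Test error.* View the training sample as a uniformly random half of $2n$ independent examples. By (4.2) and Lemma 2.4, at most $16k$ of the $2n$ examples have $yg(x)<1/8$, except with probability $1/n$. The unused half consists of $n$ independent test examples. So the probability that training fails or $y_0g(x_0)<1/8$ is at most
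$$16/N+8/n\le\varepsilon/2.$$

The coefficients of each $g_t$ have $\ell_1$-norm $1/\hat\rho\le2\gamma^{-2}$. By Hoeffding's inequality, $C\gamma^{-4}\log(1/\varepsilon)$ shots estimate all three values $g_t(x_0)$ within $1/16$, except with probability $\varepsilon/2$. The total error is at most $\varepsilon$.

*Number of shots.* Count in units of $k^2R=O(\gamma^{-6}L^2)$. A fit on $I$ costs at most $(|I|/k)^2$, a separate scan costs $N$, and a fit with a merged scan costs at most $N|I|/k$. Moreover, $|I_1|/k=m$, and $|I_2|/k$ and $|I_3|/k$ are at most $m+18N/m$. This gives the following schedules.

| Rounds | Merged scans | $m$ | Cost in units |
|---|---|---|---|
| $5$ | none | $N^{1/2}$ | $O(N)$ |
| $4$ | the first | $N^{1/3}$ | $O(N^{4/3})$ |
| $3$ | both | $N^{1/2}$ | $O(N^{3/2})$ |

For $r\le2$, fit a single $g$ on $I=[n]$, at a cost of $N^2$ units. Lemma 4.2 gives (4.2) directly, and the same argument bounds the test error. ∎

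**Remark 4.6 (Systematic errors).** Theorem 4.5 remains true if the shots are independent but their means differ from the kernel values by up to $\gamma^2/64$. It suffices to apply Hoeffding's inequality with half the tolerance and enlarge the constants. The order $\gamma^2$ is best possible, since a bias of $\gamma^2$ erases all information in the instance of Theorem 3.1(c).

## 5 Learning a single kernel expansion

The one-round learner above outputs a single expansion, at a cost quadratic in $1/\varepsilon$. We now determine how many rounds a proper learner needs to do better.

### 5.1 The cost of a proper output

In the next construction, correcting one rare group of examples harms a second group, correcting that one harms a third, and so on. A learner with a small budget discovers one group per round.

**Theorem 5.1 (Lower bound for proper learners).** If $r\le c\min\{\gamma^{-2/3},\varepsilon^{-1}\}$, every successful proper learner has $B\ge c/(r\varepsilon^2)$. This holds even with exact kernel values.

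*Proof.* Put $m=r+1$ and $\delta=16\varepsilon$, so that $m\delta\le1/2$. Each example has three independent components: a uniform label $y$, a uniform sign $s$, and a level $l\in\{0,\dots,m\}$. Each nonzero level has probability $\delta$. With $e_0,\dots,e_m$ orthonormal, define $z$ by
$$2z=\begin{cases}e_0/m,&l=0,\\e_1-e_0,&l=1,\\e_0/m+s(e_l-e_{l-1}),&2\le l\le m.\end{cases}$$
Let $x=yz$ and $K(x,x')=(1+\langle x,x'\rangle)/2$. The function
$$f_*(x)=2m\,\langle e_0+2e_1+\dots+2e_m,\,x\rangle$$
has $yf_*\ge1$ and norm at most $7m^{3/2}\le1/\gamma$.

A proper output has the form $\langle w,x\rangle+b'$ with $w=\frac12\sum_ia_iy_iz_i$. Suppose that $\langle w,z\rangle>0$ for every possible $z$. Then
$$w_0>0,\qquad w_1>w_0,\qquad w_l>w_{l-1}-w_0/m\quad(2\le l\le m),$$
and hence $w_m>0$. So if $w_m\le0$, some possible $z$ has $\langle w,z\rangle\le0$. One of $(z,+1)$ and $(-z,-1)$ is then misclassified, whatever the value of $b'$. Each has probability at least $\delta/4$.

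Define a hybrid run in which round $t$ is answered as if all levels above $t$ were $0$. An answer in round $t$ differs from the truth only if both endpoints have level at least $t$ and their levels differ by at most one.

The queries of round $t$ depend only on the learner's randomness and on the sample with all levels at least $t$ replaced by $0$. Given this information, the endpoints are independent, and each has any given level $l\ge t$ with probability at most $2\delta$. There are at most $3m$ relevant pairs of levels. The true and hybrid runs therefore differ with probability at most $12m\delta^2B$.

The hybrid run does not depend on the signs at level $m$. With its coefficients,
$$w_m=\tfrac14\sum_{i:\,l_i=m}a_iy_is_i$$
is symmetric about zero. So in the true run, $\mathbb P(w_m\le0)\ge\frac12-12m\delta^2B$. The error is at least $4\varepsilon(\frac12-12m\delta^2B)$, and success requires $B\ge1/(48m\delta^2)$. ∎

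### 5.2 A matching number of rounds

We combine momentum for margin maximization [16] with minimization of a softmax over small balls [4, 5]. In this subsection take $k=\lceil C_1\gamma^{-2}L^3\rceil$ for a large constant $C_1$, and $n=Nk$. Put $\eta=\gamma^{-2/3}$, $z_i=y_iK(x_i,\cdot)$ for $i\in[n]$, $z_0=0$, and
$$F(u)=\log\Big(e^{-3}+\sum_{i=1}^ne^{-\langle u,z_i\rangle}\Big).$$
Let $p_0(u),\dots,p_n(u)$ be the terms inside the logarithm, normalized to sum to one. The function $F$ is convex and at least $-3$. Its gradient $-\sum_ip_i(u)z_i$ has norm at most one and is $1$-Lipschitz.

Call a quantity *polynomial* if it is at most $(L/\gamma)^C$. The learner maintains a set $W\subseteq[n]$ of *landmarks*. When it adds landmarks, it spends one round estimating their columns of $Q$ to a sufficiently small inverse-polynomial accuracy. Every iterate will be a combination of landmarks whose coefficients have polynomial $\ell_1$-norm. The sample margins, values of $F$, and mutual distances of the iterates are thus known to any prescribed inverse-polynomial accuracy.

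For such a combination $v$, define
$$G_v(u)=\eta F(u)+\tfrac12\|u-v\|^2,\qquad\mathcal C_W=v+\eta\,\mathrm{conv}\{z_j:j\in W\cup\{0\}\}.$$
The next lemma is proved in Appendix A.2.

**Lemma 5.2 (A ball step takes one round).** Let $u\in\mathcal C_W$, and let $u'$ minimize $G_v$ over the unit ball around $u$. Suppose $1/\delta$ is polynomial. One round that adds polynomially many landmarks produces a point $u^+$ of the enlarged set $\mathcal C_W$ with $\|u^+-u'\|\le\delta$, except with probability $n^{-2}$.

**Theorem 5.3 (Upper bound for proper learners).** There is a successful proper learner with $r\le C\gamma^{-2/3}L$ and $B\le(L/\gamma)^C/\varepsilon$.

*Proof.* Set $\Lambda=\log(n+1)+4$, $T=\lceil\eta\sqrt{8\Lambda}\rceil+1$ and $\delta=\gamma/(100T^2\eta^2)$. Assume for now that all ball steps succeed.

*Inner loop.* Let $\bar u$ be the global minimizer of $G_v$. It satisfies $\|\bar u-v\|\le\eta$. Start at $u=v$ and take ball steps. Stop and return $u^+$ when an estimate of $\|u^+-u\|$, accurate to $1/8$, is at most $1/2$. At that step $\|u'-u\|<1$, so $u'=\bar u$ and $\|u^+-\bar u\|\le\delta$.

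At every step, $\nabla G_v(u')=\mu(u-u')$ for some $\mu\ge0$. If $\mu>0$, convexity gives $\langle u-u',u'-\bar u\rangle\ge0$. If $\mu=0$, then $u'=\bar u$. In both cases, as in [14],
$$\|u'-\bar u\|^2\le\|u-\bar u\|^2-\|u-u'\|^2.$$
A non-final step has $\|u-u'\|\ge1/4$. It therefore lowers the squared distance to $\bar u$ by at least $1/16-4\eta\delta\ge1/20$. The loop takes at most $1+20\|\bar u-v\|^2$ rounds.

*Outer loop.* Start with $u_0=m_0=0$. At step $t$, run the inner loop with $v_t=u_{t-1}+m_{t-1}$ and call its result $u_t$. Put
$$d_t=u_t-v_t,\qquad m_t=u_t-u_{t-1}=m_{t-1}+d_t.$$
Stop when an estimate of $F(u_t)$, accurate to $1/2$, is at most $-3/2$. The coefficients of $d_t$, $m_t$ and $u_t$ have $\ell_1$-norms at most $\eta$, $t\eta$ and $t^2\eta$. These are polynomial for $t\le T$.

The residual $\xi_t=\nabla G_{v_t}(u_t)=\eta\nabla F(u_t)+d_t$ has norm at most $2\eta\delta$. By convexity,
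$$\eta\big(F(u_t)-F(u_{t-1})\big)\le\langle\xi_t-d_t,m_t\rangle.$$
Also $2\langle d_t,m_t\rangle=\|m_t\|^2-\|m_{t-1}\|^2+\|d_t\|^2$. Summing, and using $F(u_0)\le\log(n+1)$ and $F\ge-3$, we obtain for $t\le T$
$$\|m_t\|^2+\sum_{s\le t}\|d_s\|^2\le2\eta\big(\log(n+1)+3\big)+4T^2\eta^2\delta\le2\eta\Lambda.\tag{5.1}$$

At a non-final step, $F(u_t)\ge-2$, so $p_0(u_t)\le1/e$. By (1.1),
$$\langle d_t,f_*\rangle\ge\eta(1-1/e)-\|\xi_t\|/\gamma\ge\eta/2.$$
After $t$ such steps, $\|m_t\|\ge\gamma\eta t/2$. Since $\gamma^{-2}=\eta^3$, inequality (5.1) forces $t\le\eta\sqrt{8\Lambda}$. The outer loop thus stops within $T$ steps. By (5.1) again, the total number of rounds is at most
$$\sum_t\big(1+20(\|d_t\|+\delta)^2\big)=O(\eta\Lambda)=O(\gamma^{-2/3}L).$$
The learner aborts if it exceeds this bound or $T$ outer steps. Each round uses $n$ times a polynomial number of shots, which gives the bound on $B$.

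*Error.* The output $u$ has $F(u)\le-1$, so $y_iu(x_i)\ge1$ for every $i\in[n]$. Its norm is at most $T\sqrt{2\eta\Lambda}=O(\Lambda/\gamma)$. For large $C_1$, Lemma 2.4 applies with this norm, and there are fewer than $n$ rounds. Some ball step thus fails with probability at most $1/n$. The test-error argument of Theorem 4.5 bounds the error by $16/N+2/n\le\varepsilon$. ∎

For example, take $\gamma=\varepsilon^a$ with a small fixed $a>0$. The exponent of $1/\varepsilon$ for proper learners falls from at least $2-O(a)$ to at most $1+O(a)$ within a logarithmic factor of $r=\gamma^{-2/3}$.

### 5.3 Limitations

We do not determine the exponent for four rounds, which lies in $[7/6,4/3]$. The dependence on $\gamma$ in Table 1 is sharp for one round and for five or more, but we do not determine it for two to four rounds. The power of $1/\gamma$ in the number of shots in Theorem 5.3 is not optimized.

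The necessity of five rounds concerns learners whose predictions are cheap, as the factor $S$ in Theorem 3.2 shows.

All lower bounds concern learners that access the inputs only through pairwise kernel queries. They do not cover coherent quantum queries, or methods that exploit a known description of the feature map.

## 6 Conclusion

Adaptive allocation lowers the shot complexity of large-margin kernel classification from $\gamma^{-6}\varepsilon^{-2}$ to $\gamma^{-6}\varepsilon^{-1}$, up to logarithmic factors. A vote of three classifiers achieves this in five rounds, and no learner with cheap predictions does so in four. A single kernel expansion needs about $\gamma^{-2/3}$ rounds to reach the same dependence on $\varepsilon$. It remains open to find the four-round exponent and to extend the trade-off to noisy labels.

## A Appendix

### A.1 Proof of Lemma 2.4

We use the perceptron covering argument of Zhang [25]. Let $\|f\|\le A$ and start from $h=0$. While $|f(x_i)-h(x_i)|>1/16$ for some $i$, add $\pm K(x_i,\cdot)/16$ to $h$, with the sign of the discrepancy. Each update lowers $\|f-h\|^2$ by at least $1/256$. So the final $h$ belongs to a fixed set of at most $(2n'+1)^{256A^2}$ functions.

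The median is $1$-Lipschitz in the supremum norm. Hence every $g$ in the lemma is within $1/16$, on all $n'$ points, of one of at most $(2n'+1)^{768A^2}$ fixed functions $h$. For this $h$, the set $U_h=\{i:y_ih(x_i)<\theta-1/16\}$ satisfies
$$\{i:y_ig(x_i)<\theta-\tfrac18\}\subseteq U_h\subseteq\{i:y_ig(x_i)<\theta\}.$$

If $|U_h|>8kn'/|J|$, then $|U_h\cap J|$ has mean greater than $8k$. Chernoff's bound for sampling without replacement gives $\mathbb P(|U_h\cap J|\le4k)\le e^{-k}$. A union bound over $h$ completes the proof. ∎

### A.2 Proof of Lemma 5.2

The optimality condition is $\nabla G_v(u')+\mu(u'-u)=0$, where $\mu\ge0$, and $\mu=0$ unless $\|u'-u\|=1$. Therefore
$$u'=\frac{\mu}{1+\mu}\,u+\frac1{1+\mu}\Big(v+\eta\sum_ip_i(u')z_i\Big).\tag{A.1}$$
In particular, $\|u'-v\|\le\eta$ and $\mu=\|\nabla G_v(u')\|\le2\eta$. It follows that $u'$ is the global minimizer of
$$\Gamma(x)=G_v(x)+\eta\big(\|x-u\|^2-1\big)_+.$$
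This function is $1$-strongly convex. It is $6\eta^2$-Lipschitz on the ball of radius $\eta$ around $v$.

From the measured columns, the learner computes a distribution $\hat p$ with $\hat p_i\ge p_i(u)/2$. It draws $M$ independent indices from $\hat p$ and adds the nonzero ones to $W$. Since $\|u'-u\|\le1$, we have $p_i(u')\le e^2p_i(u)\le15\hat p_i$.

For the analysis only, retain a draw $i$ with probability $p_i(u')/(15\hat p_i)$. The retained draws are independent samples from $p(u')$. Let $M\ge C\log n$. By the Chernoff and bounded-differences inequalities, the following holds except with probability $n^{-2}/2$: at least $M/30$ draws are retained, and the average of their vectors $z_i$ is within $C\sqrt{(\log n)/M}$ of $\sum_ip_i(u')z_i$.

Substituting this average in (A.1) gives a point of the enlarged set $\mathcal C_W$ within $C\eta\sqrt{(\log n)/M}$ of $u'$. For a polynomial $M$, we thus have $\min_{\mathcal C_W}\Gamma\le\Gamma(u')+\delta^2/4$.

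By Hoeffding's inequality, polynomially many shots per entry estimate the new columns to the required accuracy, except with probability $n^{-2}/2$. The learner then knows $\Gamma$ on $\mathcal C_W$ within $\delta^2/8$. It takes $u^+$ to minimize this estimate over the coefficient simplex. Then $\Gamma(u^+)\le\Gamma(u')+\delta^2/2$, and strong convexity gives $\|u^+-u'\|\le\delta$. ∎
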